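# Factorized Boosting Is a Nearly Call-Optimal Reduction to Binary Weak Learning for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized boosting builds a multi-class predictor from base classifiers that are products of a vote vector and a binary classifier. Its convergence has been established, but another way of using the same binary weak learner might need far fewer calls. We show that, in the worst case, this does not happen for any $[0,1]$-valued loss with $K$ predictions and $M$ labels. Suppose the weak learner is agnostic and its parameter $\delta$ is bounded away from $1$. If any black-box reduction guarantees excess training loss $\varepsilon$ with $T$ calls, then a factorized booster guarantees $\varepsilon+\eta$ with $O(T\ln K\ln M/\eta^4)$ calls. This booster uses i.i.d. vote vectors, a convex surrogate tailored to the loss, and a data-independent randomized decoder. We also identify a parameter of the loss that determines the optimal number of calls up to a factor $O(\ln M/\eta^2)$, at an additive cost $\eta$ in accuracy. Our bounds count calls, not running time.

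## 1 Introduction

Boosting turns a learner with a small advantage into an accurate one. For two classes, the basic algorithm is AdaBoost [16], and no black-box method improves on its number of calls by more than a constant factor in the worst case [15].

With $K$ classes, there are many ways to use a binary weak learner. They include AdaBoost.MH [25], output codes [1, 24], tournaments [3] and Hamming trees [19]. One of the simplest is the factorized ensemble $\sum_t\alpha_t\mathbf v_t\varphi_t(\mathbf x)$ studied in [19], where $\mathbf v_t\in\{-1,+1\}^K$ is a vote vector and $\varphi_t$ is a binary classifier. [18] asks for a convergence rate for this ensemble. [27] answers the question by drawing the vote vector at random, and shows that $O(K\ln(nK)/\delta^2)$ rounds fit $n$ examples. [26] improves the bound to $O(\ln(nK)/\delta^2)$.

These results are meant to show that factorization costs nothing, but they show it only in a narrow sense. They compare the factorized algorithm with one competitor, unfactorized AdaBoost.MH, on one task, fitting one-hot labels. They also assume an edge $\delta$ on all the artificial binary labelings that the algorithm produces. They leave open whether adaptive codes, trees or trained decoders make much better use of a binary learner when labels are noisy and mistakes have different costs.

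We compare factorized boosting with all black-box reductions, separately for every loss matrix in $[0,1]^{M\times K}$. The weak learner is agnostic, and performance is the worst-case expected excess training loss. Our booster keeps the factorized ensemble and the pseudo-labels of [18]. It replaces the exponential loss and the decoder by ones chosen for the given loss.

We make three **contributions**, stated here for $\delta\le1/2$:

1. We prove that factorized boosting is universal (Theorem 3.1). It matches the guarantee of any $T$-call reduction up to $\eta$ in $O(T\ln K\ln M/\eta^4)$ rounds, with vote vectors that ignore the data.
2. We introduce the *vote complexity* $\Gamma_\varepsilon$ of a loss. Excess $\varepsilon$ requires $\Omega(\Gamma_\varepsilon^2/\delta^2)$ calls, and $O((\Gamma_\varepsilon+1)^2\ln M/(\delta\eta)^2)$ calls suffice for excess $\varepsilon+\eta$ (Theorem 3.8).
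3. For labels that are sets of at most $s$ acceptable classes, we show that factorized boosting is optimal up to a constant, with $\Theta(s^2\ln(eK/s)/(\delta\varepsilon)^2)$ calls for small $\varepsilon$ (Theorem 3.10). For 0/1 losses closed under complement, we turn the minimax quantity of [27] into a lower bound against every reduction (Corollary 3.11).

Appendix B discusses further related work and the origins of our tools.

## 2 Preliminaries

Let $K,M\ge2$. Predictions lie in $[K]$ and labels lie in $[M]$. A loss is a matrix $L\in[0,1]^{M\times K}$ with entries $L(y,a)$ and rows $L_y$. We write $\Delta_K$ for the distributions on $[K]$, $\mathbf e_a$ for the standard basis vectors, and $\mathcal V=\{-1,+1\}^K$. The Bayes risk of $w\in\Delta_M$ is
$$H(w)=\min_{a\in[K]}\sum_yw_yL(y,a).$$
For a distribution $\mu$ on $\mathcal V$, define
$$Q=\mathbb E_{\mathbf v\sim\mu}[\mathbf v\mathbf v^\top],\qquad \|d\|_\mu^2=\mathbb E\langle d,\mathbf v\rangle^2=\langle d,Qd\rangle .$$
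Then $(Qd)_a=\mathbb E[\langle d,\mathbf v\rangle v_a]$, so $\|Qd\|_\infty\le\|d\|_\mu$.

We are given a sample $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ from $\mathcal X\times[M]$, where $\mathcal X$ is infinite. We wish to compete with a class $\mathcal C$ of maps $\mathcal X\to[K]$. Each $c\in\mathcal C$ and $\mathbf v\in\mathcal V$ define a binary classifier $\mathbf x\mapsto v_{c(\mathbf x)}$. We assume an agnostic weak learner [17, 7] for these binary classifiers.

**Definition 2.1** ($\delta$-weak learner for $\mathcal C$). Let $0<\delta\le1$. On input $g\in\mathbb R^n$, the learner returns $\varphi:\mathcal X\to\{-1,+1\}$ such that
$$\sum_ig_i\varphi(\mathbf x_i)\ \ge\ \delta\max_{c\in\mathcal C,\ \mathbf v\in\mathcal V}\sum_ig_i\,v_{c(\mathbf x_i)}.\tag{1}$$
Its answers are otherwise arbitrary and may depend on earlier calls.

In the language of [18], $\operatorname{sign}(g_i)$ is a pseudo-label and $|g_i|$ is a pseudo-weight. Requiring the condition of [27, 26] for all pseudo-labelings of distinct points is the special case where $\mathcal C$ contains every map. For weak classifiers of VC dimension $d_{\rm VC}$, that case forces $\delta=O(\sqrt{d_{\rm VC}/n})$; see [2]. Condition (1) forces no such dependence on $n$.

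### 2.1 Unrestricted Choice

A *$T$-call reduction* is a randomized algorithm that knows $L$, $\delta$ and the sample. It has access to $\mathcal C$ only through $T$ adaptive calls to the weak learner. After receiving $\varphi_1,\dots,\varphi_T$, it outputs an arbitrary decoder $D:\{-1,+1\}^T\to\Delta_K$. Its *excess* is
$$\mathbb E\Big[\frac1n\sum_i\big\langle L_{y_i},D(\varphi_1(\mathbf x_i),\dots,\varphi_T(\mathbf x_i))\big\rangle\Big]-\min_{c\in\mathcal C}\frac1n\sum_iL(y_i,c(\mathbf x_i)).$$
This covers adaptive codes, tournaments and ensembles of Hamming trees whose node classifiers come from the weak learner. It also covers any model trained on the $T$ output bits.

Let $R_T(L,\delta)$ be the infimum over $T$-call reductions of the worst-case excess. The worst case is over samples of all sizes, all classes and all $\delta$-weak learners. Let $T^*(\varepsilon)$ be the least $T\ge1$ with $R_T(L,\delta)\le\varepsilon$.

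### 2.2 Factorized Choice

A *factorized booster* is specified by a distribution $\mu$ on $\mathcal V$, a rate $\kappa>0$, and a convex surrogate
$$S(\mathbf f,y)=\max_{p\in\Delta_J}\big[h_y(p)-\langle d_y(p),\mathbf f\rangle\big],\qquad d_y(p)=\sum_{j=1}^Jp_jd_{y,j}.\tag{2}$$
Here $\mathbf f,d_{y,j}\in\mathbb R^K$, and each $h_y$ is concave and piecewise linear. With $\operatorname{Ent}(p)=-\sum_jp_j\ln p_j$, define the potential
$$\Phi_t(\mathbf F,y)=\max_{p\in\Delta_J}\big[t\,h_y(p)-\langle d_y(p),\mathbf F\rangle+\operatorname{Ent}(p)/\kappa\big].\tag{3}$$

The booster starts from $\mathbf F_0=0$. In round $t$, let $p_{i,t}$ be the maximizer in $\Phi_t(\mathbf F_{t-1}(\mathbf x_i),y_i)$. The booster draws a fresh $\mathbf v_t\sim\mu$ and calls the weak learner on
$$g_i=\langle d_{y_i}(p_{i,t}),\mathbf v_t\rangle .$$
It then sets $\mathbf F_t=\mathbf F_{t-1}+\delta^{-1}\mathbf v_t\varphi_t$. The final prediction at $\mathbf x$ is drawn from $D_S(\mathbf F_T(\mathbf x)/T)$, where
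$$D_S(\mathbf f)\in\arg\min_{\pi\in\Delta_K}\max_y\big[\langle L_y,\pi\rangle-S(\mathbf f,y)\big].\tag{4}$$

The vector $d_{y_i}(p_{i,t})$ is the negative gradient of the potential. It plays the part of the $i$-th row of $\mathbf W\odot\mathbf Y$ in [27]. Appendix A gives the pseudocode.

### 2.3 Comparing the Two Choices

A factorized booster does not tune its vote vectors, its coefficients or its decoder to the data. This raises the following **question**:

> *Is there a loss for which some reduction needs far fewer calls than every factorized booster?*

We prove that there is not, in the following sense:

> *For every $L\in[0,1]^{M\times K}$ and $\delta\le1/2$, a factorized booster comes within $\eta$ of the worst-case guarantee of any reduction, using at most $O(\ln K\ln M/\eta^4)$ times as many calls.*

## 3 Our Solution

**Theorem 3.1** (Universality). *Let $L\in[0,1]^{M\times K}$, $0<\delta<1$, $T_0\ge1$ and $0<\eta\le1/2$. There is a factorized booster, depending only on $L,\delta,T_0,\eta$, whose worst-case excess after $T$ rounds is at most $R_{T_0}(L,\delta)+4\eta$ whenever*
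$$T\ge\frac{8\,T_0\ln K\ln M}{(1-\delta^2)\,\eta^4}.$$

The proof has two halves. We first run an arbitrary reduction against a weak learner that answers with noisy bits. Two applications of the minimax theorem extract from it a single distribution of vote vectors. We then build a convex surrogate from this distribution and boost it. The following definition connects the halves.

**Definition 3.2** (Vote complexity). A distribution $\mu$ on $\mathcal V$ is a *$(\Gamma,\varepsilon)$-certificate* for $L$ if, for every $w\in\Delta_M$, there are $d_1,\dots,d_M\in\mathbb R^K$ such that

- (C1) $\sum_yw_yd_y=0$;
- (C2) $\|d_y\|_\mu\le\Gamma$ for all $y$;
- (C3) $\sum_yw_y\min_a(L_y+Qd_y)_a\ge H(w)-\varepsilon$.

The vote complexity $\Gamma_\varepsilon(L)$ is the infimum of the $\Gamma$ for which such a $\mu$ exists.

**Remark 1.** Think of $(Qd_y)_a$ as a toll for predicting $a$ when the label is $y$. By (C1), a predictor that does not see $y$ pays nothing on average. By (C3), the tolls cancel all but $\varepsilon$ of the advantage of seeing $y$. The tolls may depend on $w$, but $\mu$ may not. The definition involves none of $n$, $T$, $\delta$ and $\mathcal C$.

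### 3.1 From Reductions to Certificates

**Theorem 3.3.** *For $0<\delta<1$ and $T\ge1$, every loss $L$ has a $(\Gamma,R_T(L,\delta))$-certificate with $\Gamma=\delta\sqrt{2T/(1-\delta^2)}$.*

A *type* is a pair $(y,\pi)\in[M]\times\Delta_K$. For $V=(\mathbf v_1,\dots,\mathbf v_T)\in\mathcal V^T$, let $P^V_\pi$ be the law of independent signs $b_1,\dots,b_T$ with $\mathbb Eb_t=\delta\langle\mathbf v_t,\pi\rangle$. For a decoder $D$, put
$$r(V,D;y,\pi)=\mathbb E_{b\sim P^V_\pi}\langle L_y,D(b)\rangle-\langle L_y,\pi\rangle .$$

**Lemma 3.4** (A noisy weak learner). *If $0<\delta<1$, then every finitely supported distribution $\nu$ on types satisfies*
$$R_T(L,\delta)\ge\min_{V,D}\ \mathbb E_{(y,\pi)\sim\nu}\,r(V,D;y,\pi).$$

*Proof of Lemma 3.4.* Fix a reduction, and let $n\to\infty$ with everything else fixed. Take distinct points $\mathbf x_i$ and draw types $(y_i,\pi_i)$ i.i.d. from $\nu$. Draw $c(\mathbf x_i)\sim\pi_i$ independently, and let $\mathcal C=\{c\}$. Put $N=\lceil n^{2/3}\rceil$.

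We first describe an ideal process that does not look at $c$. At call $t$, with input $g$, let $I$ consist of $N$ indices with the largest $|g_i|$. Choose $\mathbf v_t\in\mathcal V$ to maximize $\sum_{i\notin I}g_i\langle\mathbf v_t,\pi_i\rangle$. For all $i$, draw independent signs $b_{i,t}$ with mean $\delta\langle\mathbf v_t,\pi_i\rangle$. Return
$$\varphi_t(\mathbf x_i)=\begin{cases}\operatorname{sign}(g_i)&i\in I,\\ b_{i,t}&i\notin I,\end{cases}$$
with $\varphi_t=1$ off the sample.

*Validity.* Let $\tau=\min_{i\in I}|g_i|$. For every $\mathbf v\in\mathcal V$,
$$\sum_ig_i\big(\varphi_t(\mathbf x_i)-\delta v_{c(\mathbf x_i)}\big)\ge(1-\delta)N\tau+\sum_{i\notin I}g_i\big(b_{i,t}-\delta v_{c(\mathbf x_i)}\big).$$
If $\tau=0$, the right side is zero. Otherwise, condition on the types and on the ideal process up to the choice of $\mathbf v_t$. The values $c(\mathbf x_i)$ are still independent with laws $\pi_i$. Hence the terms of the last sum are independent and lie in $[-2\tau,2\tau]$. Their total mean is nonnegative by the choice of $\mathbf v_t$. By Hoeffding's inequality, the right side is negative with probability at most $\exp(-(1-\delta)^2N^2/(8n))$.

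A union bound over $t$ and $\mathbf v$ shows that all answers satisfy (1) with probability $1-o(1)$. The actual weak learner follows the ideal process, but replaces any invalid answer by $\operatorname{sign}(g)$, which is always valid. The two processes agree with probability $1-o(1)$.

*Loss.* Before call $t$, partition the indices by their type and by $(b_{i,1},\dots,b_{i,t-1})$. The number of cells does not grow with $n$. In each cell, Hoeffding's inequality shows that the number of indices with $b_{i,t}=1$ is within $N$ of its conditional mean, with probability $1-o(1)$. By induction on $t$, with probability $1-o(1)$, the fraction of indices with type $(y,\pi)$ and string $b$ is
$$\nu(y,\pi)P_\pi^V(b)+o(1)$$
for all $(y,\pi,b)$. Here $V$ is the realized sequence of vote vectors.

The answers differ from these strings on at most $TN=o(n)$ points. So, simultaneously for all $D$, the training loss of $D$ is $\mathbb E_\nu\mathbb E_{b\sim P^V_\pi}\langle L_y,D(b)\rangle+o(1)$. The training loss of $c$ has mean $\mathbb E_\nu\langle L_y,\pi\rangle$. The excess averaged over our random instance is therefore at least $\min_{V,D}\mathbb E_\nu r-o(1)$, and the worst case is no smaller. □

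*Proof of Theorem 3.3.* Write $\varepsilon=R_T(L,\delta)$. Since $r$ is affine in $D$, we may restrict to the finitely many pairs $(V,D)$ with $D$ deterministic. By Lemma 3.4 and the minimax theorem, every finite set of types admits a distribution $\rho$ on these pairs with $\mathbb E_\rho r\le\varepsilon$ on that set. By compactness, one $\rho$ works for all types.

Define $\sigma(\pi)=\mathbb E_{(V,D)\sim\rho}\mathbb E_{b\sim P^V_\pi}D(b)\in\Delta_K$. Then
$$\langle L_y,\sigma(\pi)\rangle\le\langle L_y,\pi\rangle+\varepsilon\qquad\text{for all }y,\pi.\tag{5}$$
Let $\mu$ be the law of $\mathbf v_t$, where $(V,D)\sim\rho$ and $t$ is uniform in $[T]$.

For two signs with means $m$ and $m'$, the KL divergence is at most the $\chi^2$ divergence $(m-m')^2/(1-m'^2)$. Pinsker's and Jensen's inequalities therefore give
$$|\langle L_y,\sigma(\pi)-\sigma(\pi')\rangle|\le\mathbb E_\rho\sqrt{\frac{\delta^2\sum_t\langle\mathbf v_t,\pi-\pi'\rangle^2}{2(1-\delta^2)}}\le\frac\Gamma2\|\pi-\pi'\|_\mu.\tag{6}$$

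Fix $w\in\Delta_M$. For any $\pi_1,\dots,\pi_M\in\Delta_K$, let $\bar\pi=\sum_yw_y\pi_y$. By (5) and (6),
$$H(w)\le\sum_yw_y\langle L_y,\sigma(\bar\pi)\rangle\le\varepsilon+\sum_yw_y\Big[\langle L_y,\pi_y\rangle+\frac\Gamma2\|\pi_y-\bar\pi\|_\mu\Big].$$
The set $U=\{u\in\operatorname{range}Q:\|u\|_\mu\le\Gamma/2\}$ is compact and convex, and $\frac\Gamma2\|z\|_\mu=\max_{u\in U}\langle Qu,z\rangle$. With $\bar u=\sum_yw_yu_y$, we have
$$\sum_yw_y\langle Qu_y,\pi_y-\bar\pi\rangle=\sum_yw_y\langle Q(u_y-\bar u),\pi_y\rangle .$$
Consequently,
$$H(w)-\varepsilon\le\min_{(\pi_y)\in\Delta_K^M}\ \max_{(u_y)\in U^M}\ \sum_yw_y\langle L_y+Q(u_y-\bar u),\pi_y\rangle .$$
The objective is affine in each argument, so the minimum and maximum can be exchanged. For a maximizing $(u_y)$, the vectors $d_y=u_y-\bar u$ satisfy (C1)–(C3). □

### 3.2 From Certificates to Factorized Boosters

**Theorem 3.5.** *Let $\mu$ be a $(\Gamma,\varepsilon)$-certificate for $L$ with $\Gamma>0$. Let $0<\delta\le1$ and $0<\eta\le1/2$. Some factorized booster with vote distribution $\mu$ has worst-case excess at most $\varepsilon+4\eta$ for every*
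$$T\ge\frac{4\Gamma^2\ln K\ln M}{\delta^2\eta^4}.$$

We need two lemmas. The first is a convergence result for any factorized booster.

**Lemma 3.6** (Convergence). *Suppose that a factorized booster satisfies*

- (S1) $S(Q\mathbf e_a,y)\le L(y,a)$ *for all* $y,a$;
- (S2) $\sum_yw_yS(\mathbf f,y)\ge H(w)-\varepsilon'$ *for all* $\mathbf f\in\mathbb R^K$ *and* $w\in\Delta_M$;
- (S3) $\|d_{y,j}\|_\mu\le G$ *and* $\kappa\|d_{y,j}\|_1\le\delta$ *for all* $y,j$.

*Then its excess after $T$ rounds is at most $\varepsilon'+\dfrac{\ln J}{\kappa T}+\dfrac{\kappa G^2}{\delta^2}$.*

*Proof of Lemma 3.6.* Fix an example $(\mathbf x,y)$ and a round $t$. Let $A(q)$ be the objective in (3) at $\mathbf F=\mathbf F_{t-1}(\mathbf x)$, and let $p$ be its maximizer. The entropy has infinite slope at the boundary and $h_y$ is Lipschitz, so $p$ has full support. The function $A(q)+\mathrm{KL}(q\|p)/\kappa$ is concave, because the entropy terms cancel. It has the same directional derivatives as $A$ at $p$, so it is also maximized at $p$. Thus
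$$A(q)\le A(p)-\mathrm{KL}(q\|p)/\kappa\qquad\text{for all }q\in\Delta_J .$$

Let $z_j=-\langle d_{y,j},\mathbf v_t\rangle\varphi_t(\mathbf x)/\delta$. By (S3), $\kappa|z_j|\le1$. Then
$$\begin{aligned}\Phi_t(\mathbf F_t(\mathbf x),y)&=\max_q\,[A(q)+\langle q,z\rangle]\\
&\overset a\le A(p)+\frac1\kappa\ln\sum_jp_je^{\kappa z_j}\\
&\overset b\le\Phi_{t-1}(\mathbf F_{t-1}(\mathbf x),y)+h_y(p)+\langle p,z\rangle+\kappa\sum_jp_jz_j^2 .\end{aligned}$$
Step $a$ is the Gibbs variational formula. Step $b$ uses the definition of $\Phi_{t-1}$ and the bound $e^u\le1+u+u^2$ for $|u|\le1$.

Fix $c\in\mathcal C$ and sum over the sample. At example $i$ we have $\langle p,z\rangle=-g_i\varphi_t(\mathbf x_i)/\delta$. By (1), these terms total at most $-\sum_ig_i\,v_{t,c(\mathbf x_i)}$. The weights $p_{i,t}$ are fixed before $\mathbf v_t$ is drawn. So, conditionally on the past,
$$\mathbb E[g_i\,v_{t,c(\mathbf x_i)}]=\langle d_{y_i}(p_{i,t}),Q\mathbf e_{c(\mathbf x_i)}\rangle,\qquad\mathbb E\sum_jp_jz_j^2\le G^2/\delta^2 .$$
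By (2) and (S1), $h_y(p)-\langle d_y(p),Q\mathbf e_a\rangle\le L(y,a)$. Hence the average potential grows in expectation by at most $\frac1n\sum_iL(y_i,c(\mathbf x_i))+\kappa G^2/\delta^2$ per round. Since $\Phi_0(0,y)=(\ln J)/\kappa$ and $\Phi_T(\mathbf F,y)\ge T\,S(\mathbf F/T,y)$,
$$\mathbb E\,\frac1n\sum_iS(\mathbf F_T(\mathbf x_i)/T,y_i)\le\frac1n\sum_iL(y_i,c(\mathbf x_i))+\frac{\ln J}{\kappa T}+\frac{\kappa G^2}{\delta^2}.$$

Finally, by the minimax theorem, the optimal value in (4) is $\max_w[H(w)-\sum_yw_yS(\mathbf f,y)]$. This is at most $\varepsilon'$ by (S2). Therefore $\langle L_y,D_S(\mathbf f)\rangle\le S(\mathbf f,y)+\varepsilon'$ for all $\mathbf f$ and $y$. □

A certificate bounds only the second moments of the pseudo-weights. The next lemma also bounds their range.

**Lemma 3.7** (Bounded tolls). *Let $\mu$ be a $(\Gamma,\varepsilon)$-certificate and let $\eta>0$. For every $w\in\Delta_M$ there are $d^w_1,\dots,d^w_M$ such that, with $\beta_y^w=\min_a(L_y+Qd^w_y)_a$,*
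$$\sum_yw_yd_y^w=0,\quad\|d^w_y\|_\mu\le2\Gamma,\quad\|d^w_y\|_1\le\frac{\Gamma^2}\eta,\quad\sum_yw_y\beta^w_y\ge H(w)-\varepsilon-\eta .$$

*Proof of Lemma 3.7.* Take $d_y$ from Definition 3.2. Let $d'_y$ minimize $\|d'-d_y\|_\mu^2+\eta\|d'\|_1$ over $d'\in\mathbb R^K$. The optimality condition is $Q(d_y-d_y')\in\frac\eta2\partial\|d'_y\|_1$. It gives $\|Q(d_y-d'_y)\|_\infty\le\eta/2$ and
$$0\le\tfrac\eta2\|d'_y\|_1=\langle d'_y,Q(d_y-d'_y)\rangle\le\|d_y'\|_\mu\big(\Gamma-\|d'_y\|_\mu\big)\le\Gamma^2/4 .$$
Hence $\|d'_y\|_\mu\le\Gamma$ and $\|d'_y\|_1\le\Gamma^2/(2\eta)$. Put $d^w_y=d'_y-\sum_{y'}w_{y'}d'_{y'}$. The first three claims follow. By (C1), $\|Q(d_y^w-d_y)\|_\infty\le\eta$, so (C3) gives the fourth. □

*Proof of Theorem 3.5.* The idea is that tolls are needed only for label distributions with small support. Let $k=\lceil\ln K/(2\eta^2)\rceil\le\ln K/\eta^2$. Index the pieces of the surrogate by the $J=M^k$ sequences $j\in[M]^k$, and let $\hat w_j$ be the empirical distribution of $j$. Using Lemma 3.7, set
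$$S(\mathbf f,y)=\max_{j\in[M]^k}\big[\beta_y^{\hat w_j}-\langle d_y^{\hat w_j},\mathbf f\rangle\big].$$
This has the form (2) with linear $h_y$. Condition (S1) holds by the definition of $\beta$.

For (S2), draw the entries of $j$ i.i.d. from $w$. Then
$$\begin{aligned}\sum_yw_yS(\mathbf f,y)&=\mathbb E\sum_y\hat w_j(y)S(\mathbf f,y)\ge\mathbb E\sum_y\hat w_j(y)\big[\beta_y^{\hat w_j}-\langle d_y^{\hat w_j},\mathbf f\rangle\big]\\
&\overset a\ge\mathbb EH(\hat w_j)-\varepsilon-\eta\overset b\ge H(w)-\varepsilon-2\eta .\end{aligned}$$
Step $a$ is Lemma 3.7, by which the terms in $\mathbf f$ cancel. Step $b$ uses Hoeffding's maximal inequality for $K$ empirical means of $[0,1]$-valued variables, which gives $H(w)-\mathbb EH(\hat w_j)\le\sqrt{\ln K/(2k)}\le\eta$.

Take $G=2\Gamma$ and $\kappa=\eta\delta^2/(4\Gamma^2)$. Then (S3) holds and $\kappa G^2/\delta^2=\eta$. The assumption on $T$ gives $\ln J/(\kappa T)\le\eta$. Lemma 3.6 completes the proof. □

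*Proof of Theorem 3.1.* Theorem 3.3 gives a $(\Gamma,R_{T_0}(L,\delta))$-certificate with $\Gamma^2/\delta^2=2T_0/(1-\delta^2)$. Apply Theorem 3.5 to it. □

### 3.3 The Optimal Number of Calls

If we do not insist on a factorized ensemble, a certificate can be used more economically.

**Theorem 3.8** (Characterization). *For every $L\in[0,1]^{M\times K}$, $0<\delta<1$, $\varepsilon>0$ and $0<\eta\le1$,*
$$T^*(\varepsilon)\ge\frac{(1-\delta^2)\,\Gamma_\varepsilon(L)^2}{2\delta^2},\qquad T^*(\varepsilon+3\eta)\le\left\lceil\frac{25\,(\Gamma_\varepsilon(L)+1)^2\ln M}{\delta^2\eta^2}\right\rceil .$$

*Proof of Theorem 3.8.* The lower bound follows from Theorem 3.3. For the upper bound, take a $(\Gamma,\varepsilon)$-certificate $\mu$ with $\Gamma=\Gamma_\varepsilon(L)+1$. Fix the vectors of Lemma 3.7 for every $w$, and let $\kappa=\eta\delta^2/(25\Gamma^2)$.

Each point $\mathbf x$ carries a distribution $w_t(\mathbf x)\in\Delta_M$, initially uniform. Let $a_t(\mathbf x)$ be the first prediction attaining $H(w_t(\mathbf x))$. In round $t$, draw $\mathbf v_t\sim\mu$ and call the weak learner on $g_i=\langle d_{y_i}^{w_t(\mathbf x_i)},\mathbf v_t\rangle$. Suppressing $\mathbf x$, update
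$$z_t(y)=L(y,a_t)-\beta^{w_t}_y+\langle d^{w_t}_y,\mathbf v_t\rangle\varphi_t/\delta,\qquad w_{t+1}(y)\propto w_t(y)e^{\kappa z_t(y)} .$$
The prediction is $a_t(\mathbf x)$ for a uniform $t\in[T]$. It depends on $\mathbf x$ only through the weak classifiers, so this is a $T$-call reduction.

We have $|L(y,a_t)-\beta_y^{w_t}|\le1+2\Gamma\le3\Gamma$. Hence $|z_t(y)|\le4\Gamma^2/(\eta\delta)\le1/\kappa$, and $\mathbb E[z_t(y)^2\mid\text{past}]\le25\Gamma^2/\delta^2$. Lemma 3.7 gives $\langle w_t,z_t\rangle\le\varepsilon+\eta$. The exponential weights bound
$$\sum_tz_t(y)\le\frac{\ln M}\kappa+\sum_t\langle w_t,z_t\rangle+\kappa\sum_t\sum_{y'}w_t(y')z_t(y')^2$$
then gives $\frac1T\mathbb E\sum_tz_t(y)\le\varepsilon+3\eta$ for the stated $T$, at every point and for every $y$.

On the other hand, for each $c\in\mathcal C$, condition (1) and the definition of $\beta$ give
$$\begin{aligned}\mathbb E\sum_iz_t(y_i)&\ge\mathbb E\sum_i\big[L(y_i,a_t)-\beta^{w_t}_{y_i}+(Qd^{w_t}_{y_i})_{c(\mathbf x_i)}\big]\\&\ge\mathbb E\sum_i\big[L(y_i,a_t)-L(y_i,c(\mathbf x_i))\big],\end{aligned}$$
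where the $i$-th term is evaluated at $\mathbf x_i$. Divide by $n$ and average over $t$. □

### 3.4 Explicit Rates

For many losses, the vote distribution and the surrogate can be written down directly.

**Proposition 3.9.** *Suppose $L_y=\lambda\mathbf 1-Qr_y$ for some $\mu$, $\lambda\in\mathbb R$ and $r_1,\dots,r_M\in\mathbb R^K$. Suppose also that $\|r_y-r_{y'}\|_\mu\le G$ and $\|r_y-r_{y'}\|_1\le2G^2$ for all $y,y'$, where $G>0$. Then $\Gamma_0(L)\le G$, and for each $T$ some factorized booster has excess at most $\frac{2G}\delta\sqrt{\ln M/T}$.*

*Proof of Proposition 3.9.* Write $r_p=\sum_jp_jr_j$. The vectors $d_y=r_y-r_w$ satisfy (C1)–(C3) with $\varepsilon=0$. For the booster, take $J=M$ and
$$S(\mathbf f,y)=\max_{p\in\Delta_M}\big[H(p)-\langle r_y-r_p,\mathbf f\rangle\big].$$
At $\mathbf f=Q\mathbf e_a$ the bracket equals $L(y,a)+H(p)-\sum_jp_jL(j,a)\le L(y,a)$, so (S1) holds. Choosing $p=w$ gives (S2) with $\varepsilon'=0$. Let $\kappa=(\delta/G)\sqrt{\ln M/T}$. If $2G\sqrt{\ln M/T}>1$, the claim is trivial. Otherwise (S3) holds and Lemma 3.6 applies. □

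**Remark 2.** The uniform vote vectors of [27] have $Q=I$. With $r_y=\mathbf 1-L_y$ they give $G=\sqrt K$, so $O(K\ln M/(\delta\varepsilon)^2)$ rounds suffice for every loss. If $L(y,a)=\mathbb P_{\mathbf v\sim\mu}[v_y\ne v_a]$ for some $\mu$, then $r_y=\mathbf e_y/2$ gives $G=1$. This case includes the normalized Hamming, absolute and Kendall distances.

Next, let $L^{K,s}$ be the loss whose labels are the subsets $y\subseteq[K]$ of size at most $s$, with $L^{K,s}(y,a)=\mathbb I\{a\notin y\}$.

**Theorem 3.10** (A tight rate). *Let $1\le s\le K$, $0<\delta\le1/2$ and*
$$\xi=\min\Big\{1,\ \frac s\delta\sqrt{\frac{\ln(eK/s)}T}\Big\}.$$
*Then $\xi/208\le R_T(L^{K,s},\delta)\le3\xi$, and a factorized booster attains the upper bound.*

**Remark 3.** The case $s=K$ is cost-sensitive classification with arbitrary 0/1 cost vectors. For $\delta\le1/2$ and small $\varepsilon$, it needs $\Theta(K^2/(\delta\varepsilon)^2)$ calls. So no reduction can make the number of calls linear in $K$.

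*Proof of Theorem 3.10.* For the upper bound, apply Proposition 3.9 with $Q=I$, with $r_y$ the indicator of $y$, and with $G=\sqrt{2s}$. Here $M\le(eK/s)^s$.

For the lower bound, we construct a distribution on types for which a constant prediction is optimal in Lemma 3.4. Call class $K$ the default. Among the other classes, choose $m=\max\{1,s-1\}$ disjoint blocks of size $k=\lfloor(K-1)/m\rfloor\ge1$. Let
$$\theta=\min\Big\{\frac1{2m},\ \frac{\sqrt{\ln(2k)}}{4\delta\sqrt T}\Big\}.$$
Independently, each block marks one uniformly chosen class and receives a state:

| State | Probability | Mass of $\pi$ on the marked class |
|---|---|---|
| idle | $8/13$ | $0$ |
| good | $4/13$ | $\theta$ |
| bad | $1/13$ | $2\theta$ |

The rest of $\pi$ lies on the default. The label $y$ contains the marked classes of the good blocks. If $s=1$, it contains the default exactly when the block is not good. If $s\ge2$, it contains the default according to an independent fair coin. In both cases $|y|\le s$.

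Fix $V$, a string $b$, a class $a$ in some block, and the states and marks of the other blocks. For $u\in[0,2\theta]$, let $P(u)$ be the probability of $b$ when this block puts mass $u$ on $a$. It is a product of $T$ affine functions of $u$. Each is at least $1/4$ and has slope at most $\delta$ in absolute value. Hence $(\ln P)''\ge-16\delta^2T$, and
$$P(\theta)\le e^{8\delta^2T\theta^2}\sqrt{P(0)P(2\theta)}\le\sqrt{2k\,P(0)P(2\theta)} .$$
By the AM–GM inequality,
$$\frac4{13k}P(\theta)\le\frac8{13}P(0)+\frac1{13k}P(2\theta).$$
Averaging over the other blocks gives
$$\mathbb P[a\in y\mid b]\le\mathbb P[\text{the block of }a\text{ is not good}\mid b].$$
For $s=1$, the right side is $\mathbb P[K\in y\mid b]$. For $s\ge2$, the two events are disjoint, so the left side is at most $1/2=\mathbb P[K\in y\mid b]$. Thus always predicting the default is an optimal decoder, for every $V$.

The expected loss of $\pi$ is below that of the default by $(4\theta-2\theta)/13$ if $s=1$, and by $m(2\theta-\theta)/13$ if $s\ge2$. Lemma 3.4 gives $R_T\ge m\theta/13$. Finally, $m\ge s/2$ and $eK/s\le4ek\le(2k)^4$, so $m\theta\ge\xi/16$. □

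We close by returning to the minimax problem of [27]. For $\mathbf Y\in\{-1,+1\}^{M\times K}$, let
$$\omega(\mathbf Y)=\min_{\mathbf W}\max_{\mathbf v\in\mathcal V}\|(\mathbf W\odot\mathbf Y)\mathbf v\|_1 ,$$
where $\mathbf W$ ranges over nonnegative matrices with total mass $1$. In [27], $1/(\delta\omega)^2$ governs an upper bound for one algorithm. Evaluated on the sign matrix of a loss, it is a lower bound for all reductions.

**Corollary 3.11.** *Suppose the rows of $\mathbf Y$ are closed under negation and $\omega(\mathbf Y)\le1/4$. Let $L(y,a)=(1-Y_{y,a})/2$ and $0<\delta<1$. Then*
$$T^*(1/4)\ge\frac{1-\delta^2}{1152\,\delta^2\,\omega(\mathbf Y)^2}.$$

The proof uses Grothendieck's inequality.

**Lemma 3.12** (Grothendieck's inequality; see [22]). *For a real matrix $A$ and vectors $\chi_y,\zeta_a$ in the unit ball of a real Hilbert space, $\sum_{y,a}A_{y,a}\langle\chi_y,\zeta_a\rangle\le2\max_{\mathbf v\in\mathcal V}\|A\mathbf v\|_1$.*

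*Proof of Corollary 3.11.* Take a $(\Gamma,1/4)$-certificate $\mu$. For each $y$, apply it to the uniform distribution on $y$ and a label with the negated row. This distribution has Bayes risk $1/2$. By (C1), the two vectors are $d_y$ and $-d_y$. By (C3), the entries of $L_y+Qd_y$ lie in an interval of length $1/2$.

Therefore the entries of $Y_y-2Qd_y$ are within $1/2$ of some number $\lambda_y$ with $|\lambda_y|\le1+2\Gamma$. It follows that $Y_{y,a}\big(2(Qd_y)_a+\lambda_y\big)\ge1/2$ for all $y,a$. For $A=\mathbf W\odot\mathbf Y$, Lemma 3.12 in $L^2(\mu)$ gives
$$\frac12\le2\sum_{y,a}A_{y,a}\,\mathbb E[\langle d_y,\mathbf v\rangle v_a]+\sum_y\lambda_y(A\mathbf 1)_y\le(6\Gamma+1)\max_{\mathbf v}\|A\mathbf v\|_1 .$$
Minimizing over $\mathbf W$ and using $\omega(\mathbf Y)\le1/4$ yields $\Gamma\ge1/(24\,\omega(\mathbf Y))$. Now apply Theorem 3.8. □

**Remark 4.** Let $\mathbf Y$ consist of the rows of a $K\times K$ Hadamard matrix and their negatives, with $K\ge16$. Uniform $\mathbf W$ and the Cauchy–Schwarz inequality give $\omega(\mathbf Y)\le K^{-1/2}$. For $\delta\le1/2$, excess $1/4$ thus needs $\Omega(K/\delta^2)$ calls, so the factor $K$ in Remark 2 is unavoidable even for $M=2K$. Appending one zero column to this loss makes $\Gamma_0=0$. This is why no measure that can only grow when columns are added, such as a factorization norm of $L$, can replace $\Gamma_\varepsilon$.

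## 4 Discussion

Much work on multi-class reductions concerns their architecture: how to choose codes, arrange classifiers in trees, and decode. Theorem 3.1 limits what these choices can gain. For a loss with polynomially many labels, at fixed $\eta$ and $\delta\le1/2$, they save at most a factor $O(\ln^2K)$ in the worst-case number of calls. What matters is the correlation matrix $Q$ of the votes and the convex surrogate. Likewise, a lower bound for all factorized boosters is, up to the same factor and accuracy slack, a lower bound for all reductions.

The guarantees extend to new examples in the usual way. The votes and the decoder of a factorized booster do not depend on the sample. Suppose the sample is i.i.d. and the weak classifiers come from a class of VC dimension $d_{\rm VC}\ge1$. Sauer's lemma then bounds the expected gap between test and training loss by $O(\sqrt{d_{\rm VC}T\ln n/n})$.

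The results have four limits.

- They compare worst-case guarantees. Trees may still be better on a particular dataset, or cheaper to evaluate.
- They count calls. The general surrogate has $M^{O(\ln K/\eta^2)}$ pieces, and we give no efficient way to find $\mu$.
- Theorem 3.1 and the lower bounds exclude $\delta=1$.
- They concern agnostic excess loss, so they do not replace the exponential rates of [27, 26] in those papers' setting.

## 5 Conclusion

We showed that, for every finite bounded loss and agnostic weak learners with $\delta$ bounded away from $1$, factorized boosting matches the worst-case guarantee of any black-box reduction up to $\eta$, with $O(\ln K\ln M/\eta^4)$ times as many calls. The proof identifies the vote complexity as the parameter that governs the number of calls. We do not know whether the overhead can always be made constant, as it is for set-valued labels.

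## A The Pseudocode of the Factorized Booster

**Algorithm 1:** Factorized boosting with random votes

**Input:** the sample, a $\delta$-weak learner, $\mu$, $S$, $\kappa$, $T$.

1. Set $\mathbf F_0\leftarrow0$.
2. For $t=1,\dots,T$:
   - For each $i$, compute the maximizer $p_{i,t}$ in $\Phi_t(\mathbf F_{t-1}(\mathbf x_i),y_i)$.
   - Draw $\mathbf v_t\sim\mu$ and set $g_i\leftarrow\langle d_{y_i}(p_{i,t}),\mathbf v_t\rangle$.
   - Obtain $\varphi_t$ from the weak learner, with labels $\operatorname{sign}(g_i)$ and weights $|g_i|$.
   - Set $\mathbf F_t\leftarrow\mathbf F_{t-1}+\delta^{-1}\mathbf v_t\varphi_t$.

**Output:** the randomized predictor $\mathbf x\mapsto D_S(\mathbf F_T(\mathbf x)/T)$.

## B Related Works

[21] determines which weak learning conditions allow multi-class boosting, [8] studies the cost of meeting them, and [5] treats cost-sensitive and multi-objective guarantees. [23] gives agnostic multi-class boosters. In these works the weak learner for a $K$-class problem is itself multi-class, whereas ours returns one bit. Agnostic boosting by relabeling is due to [17], and its analysis through regret minimization to [7]. Lemma 3.6 follows that approach. Random vote vectors appear in [24] and are the main tool of [27].

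The closest results in technique come from local differential privacy. [12, 11] characterize non-interactive private query release and binary agnostic learning by an approximate factorization norm, using duality and a KL bound similar to (6). Trading loss against statistical distance is also the idea behind the decision-estimation coefficient [14], which [9] develops for private and query-based learning. These works bound samples or queries in other models, and do not consider reductions to weak learning. Remark 4 explains why a norm of the loss is not enough in our setting.

Several other ingredients are borrowed. Lemma 3.4 adapts the noisy weak learner used for lower bounds in [15]. Zero-mean penalties that cancel the value of information are familiar from stochastic control [6]. The reduction to label distributions with small support is the sampling argument of [20]. The reduction in Theorem 3.8 is an approachability strategy in the sense of [4]. Up to a linear change of variables, the surrogate in Proposition 3.9 is the one that [10] associates with a Bayes risk, and [13] studies it for the zero-one loss.
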